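# Periodic bursts minimize long-window variability at a stochastic depressing synapse with given firing and release rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variability of vesicle release at a depressing synapse depends on the presynaptic spike train. It has been calculated for several families of inputs, but the least variability that any input can produce has not been determined. We study the standard model, with one docking site per contact and exponential recovery times, driven by an arbitrary stationary spike train that is independent of the synaptic noise. We prove explicit lower bounds on the Fano factor and on every exponential moment of the vesicle count. The bounds hold for every window size and depend on the input only through the firing rate and the release rate. Periodic trains of identical, instantaneous bursts attain all of the bounds in the limit of long windows, and no other input attains any of them. Each such train is therefore the unique least variable input with its rates. We also show that, at any firing rate, a synapse releasing at a fraction $u$ of its maximal rate with Fano factor $F<1$ obeys the sharp inequality $u\le(1-F)/\ln(1/F)$. The proofs combine the positivity of a Lyapunov exponent with logarithmic potential theory.

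**Keywords** Short term depression · Synaptic variability · Fano factor · Bursts · Universal optimality

## 1 Introduction

A postsynaptic neuron observes its inputs through the vesicles they release. Release is probabilistic and recovery takes a random time, so even a perfectly reproducible spike train gives a variable response [1–3]. How much of this variability can be removed by a suitable pattern of presynaptic spikes? The answer limits the precision of any code carried by vesicle counts. It also bears on the proposal that bursts serve to make unreliable synapses reliable [4].

Reich and Rosenbaum [5] compared Poisson, gamma and rate-switching inputs. They found that regular spiking releases more vesicles and that fast spiking gives a Fano factor near 1 for all three inputs. They suggested that this helps to sustain Poisson-like activity in networks. Later work gave exact response statistics for renewal inputs [6] and exact distributions for the number of vesicles released per spike [7]. These calculations start from a chosen input model, so they cannot tell whether some other temporal pattern would do much better.

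Here we optimize over all stationary inputs that are independent of the synaptic noise, using the synapse model of [5]. Consider a train in which $k$ spikes arrive together at regular intervals. We prove that every other input with the same firing rate and release rate has a strictly larger long-window Fano factor. The same holds for the growth rate of every exponential moment of the vesicle count. One pattern thus minimizes a whole family of measures of variability, a property called universal optimality in the study of point configurations [8]. The lower bounds hold for all rates, and they are attained exactly when the burst size that matches those rates is an integer. As a consequence, no such input can make the response of a nearly saturated synapse much less variable than a Poisson process.

## 2 Methods

We first define the model and analyze its response to a fixed input. We then prove a sharp inequality for periodic inputs and carry it over to stationary inputs.

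### 2.1 Synapse model

There are $M$ contacts, each either *empty* or *docked*. An empty contact becomes docked at rate $1/\tau_u$. At the $j$th presynaptic spike, each docked contact independently releases its vesicle with probability $p_j\in(0,1)$ and becomes empty. In the *standard model* [5], $p_j=p_r$ is constant. We also allow the $p_j$ to be part of the input, which covers facilitation determined by the spike history. Time is measured in units of $\tau_u$.

The *strength* of a spike is $-\ln(1-p_j)$. Spikes may coincide, in which case they act one after another. A group of one or more coincident spikes is a *burst*, and its strength is the sum of their strengths. A burst of strength $\sigma$ releases a docked vesicle with probability $1-e^{-\sigma}$. We therefore identify the input $I$ with its burst times and strengths $(t_j,\sigma_j)$, and write $H(t)$ for the total strength in $(0,t]$.

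An input is *admissible* if it is a stationary, locally finite, almost surely nonempty marked point process with $\langle H(1)\rangle<\infty$, and is independent of the randomness of release and recovery. Here $\langle\cdot\rangle$ denotes expectation. We assume no renewal, Markov or mixing property.

It is convenient to stretch each burst into an interval whose length is its strength, so that time $t\ge0$ corresponds to the point $\ell(t)=t+H(t)$. The $\ell$-axis then alternates between *pauses* and bursts. Let $\chi(\ell)$ be 0 on pauses and 1 on bursts. Give each contact an independent Poisson process of *marks* with unit rate on this axis. A mark in a pause makes the contact docked, and a mark in a burst makes it empty. A release occurs at each burst mark whose predecessor is a pause mark.

This constructs the steady state of the model. It also shows that changing the state at the start of a window from empty to docked increases the number of releases in the window by 0 or 1.

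### 2.2 Statistical measures of the input and the response

Let $N(T)$ be the number of vesicles released by one contact in $(0,T]$, and let $N_x(T)$ be the total over all contacts. The release rate and Fano factor are

$$
r_x=\frac{\langle N_x(T)\rangle}{T},\qquad F_x(T)=\frac{\operatorname{var}N_x(T)}{r_xT}.
$$

All exponential moments are finite, because $N(T)$ exceeds the number of pause marks in the window by at most one.

We define the *drive* $s=\langle H(1)\rangle$ and the *utilization* $u=r_x/M$. In the standard model with firing rate $r_{\rm in}$, and with units restored,

$$
s=r_{\rm in}\tau_u\ln\frac1{1-p_r},\qquad u=\frac{r_x\tau_u}{M}.
$$

### 2.3 Model analysis with a fixed presynaptic input

In this subsection we condition on $I$ and consider one contact. Let $a(\ell)$ be the probability that the last mark before $\ell$ lies in a burst, which is the probability that the contact is empty. Let $b(\ell)$ be the probability that the first mark after $\ell$ lies in a burst. Thus

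$$
a(\ell)=\int_{-\infty}^{\ell}\chi(w)e^{w-\ell}dw,\qquad b(\ell)=\int_\ell^\infty\chi(w)e^{\ell-w}dw. \tag{1}
$$

Both take values in $(0,1)$, and they are the unique bounded continuous solutions of

$$
a'=\chi-a,\qquad b'=b-\chi. \tag{2}
$$

Releases have intensity $\chi(1-a)$. Conditioning on a release at $\ell$ lowers the probability of being docked at $w>\ell$ by $(1-a(\ell))e^{\ell-w}$. The covariance density of releases at $\ell<w$ is therefore

$$
-\chi(\ell)\chi(w)(1-a(\ell))^2e^{\ell-w}\le0. \tag{3}
$$

It follows that the count in an interval has mean $\int\chi(1-a)$ and, up to an error between 0 and 2, variance $\int\chi(1-a)[1-2(1-a)b]$.

By Eq. (2), $(ab)'=\chi(b-a)$. Exchanging $a$ and $b$ therefore subtracts $(ab)'$ from the first integrand and $(2ab-1)(ab)'$ from the second. Both are derivatives of bounded functions. Let $f_1$ and $f_2$ be the two integrands averaged with their images under this exchange. Then $f_1,f_2$ are symmetric in $a,b$, and the count in any interval has

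$$
\text{mean}=\int f_1\,d\ell+O(1),\qquad \text{variance}=\int f_2\,d\ell+O(1), \tag{4}
$$

with absolute constants.

The negative correlations in Eq. (3) extend to exponential moments.

**Lemma 1.** *If $N_1,N_2$ are the counts in two adjacent windows, then for every $z>0$,*

$$
\langle z^{N_1+N_2}\mid I\rangle\le\langle z^{N_1}\mid I\rangle\langle z^{N_2}\mid I\rangle.
$$

*Proof.* Let $U_e(z)$ and $U_d(z)$ be the contributions to $\langle z^{N_1}\mid I\rangle$ from histories that end empty and docked. The ratio $\rho=U_e/U_d$ is independent of $z$ for a window of length zero. A pause of length $d$ and a burst of strength $\sigma$ transform it by

$$
\rho\mapsto\frac{e^{-d}\rho}{1+(1-e^{-d})\rho},\qquad \rho\mapsto e^\sigma\rho+(e^\sigma-1)z.
$$

Hence $\pi(z)=U_e/(U_e+U_d)$ is nondecreasing in $z$.

Let $V_e(z),V_d(z)$ be the generating functions of $N_2$ from the two initial states. By Sect. 2.1, $V_e\le V_d$ for $z\ge1$ and $V_e\ge V_d$ for $z\le1$. By the Markov property, the left side of the claimed inequality minus the right side is

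$$
(U_e+U_d)\,(\pi(z)-\pi(1))\,(V_e-V_d)\le0. \qquad\square
$$

### 2.4 Model analysis with periodic presynaptic inputs

A *cycle* $W=(d_1,\sigma_1,\dots,d_n,\sigma_n)$ is a list of positive pause lengths and burst strengths, repeated periodically. Put $t_W=\sum d_j$ and $h_W=\sum\sigma_j$. With states ordered as (empty, docked), the transition matrix for one period, with weight $z$ for each release, is

$$
A_W(z)=\prod_{j=1}^n
\begin{pmatrix}e^{-d_j}&1-e^{-d_j}\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\z(1-e^{-\sigma_j})&e^{-\sigma_j}\end{pmatrix}.
$$

Its entries are positive for $z>0$. Let $\lambda_W(\theta)$ be the logarithm of its leading eigenvalue at $z=e^\theta$. This is the long-run cumulant generating function of the count per period. In particular, $m_W=\lambda_W'(0)$ and $v_W=\lambda_W''(0)$ are the long-run mean and variance per period. By Eq. (4), they equal the integrals of $f_1$ and $f_2$ over one period.

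The matrix $e^{(t_W+h_W)/2}A_W(z)$ has determinant 1. For complex $z$, denote its trace by $2\Delta_W(z)$ and the logarithm of its spectral radius by $\gamma_W(z)$. This *Lyapunov exponent* is continuous and nonnegative, and it vanishes exactly where $\Delta_W\in[-1,1]$. Since $A_W(1)$ is stochastic and $A_W(0)$ is triangular,

$$
\gamma_W(1)=\frac{t_W+h_W}2,\qquad \gamma_W(0)=\frac{|h_W-t_W|}2,\qquad \gamma_W(e^\theta)=\gamma_W(1)+\lambda_W(\theta). \tag{5}
$$

The polynomial $2\Delta_W$ has degree $n$ and leading coefficient

$$
c_W=\prod_j4\sinh(d_j/2)\sinh(\sigma_j/2).
$$

The next lemma is a form of the Thouless formula [9].

**Lemma 2.** *There is a compactly supported measure $\nu_W$ on $(-\infty,0]$, with mass $n$ and no atoms, such that*

$$
\gamma_W(z)=\ln c_W+\int\ln|z-y|\,d\nu_W(y). \tag{6}
$$

*It is carried by the set where $\gamma_W=0$.*

*Proof.* Suppose that $\Delta_W(z)=\cos\vartheta$ with $\vartheta$ real. The normalized matrix is the propagator over one period for row vectors $\psi$ that solve

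$$
\psi_1'=(\chi-\tfrac12)\psi_1+z\chi\psi_2,\qquad \psi_2'=(1-\chi)\psi_1-(\chi-\tfrac12)\psi_2.
$$

So there is a nonzero solution that is multiplied by $e^{i\vartheta}$ after one period. For this solution $\psi_1\bar\psi_2$ is periodic, and integrating its derivative gives

$$
\int(1-\chi)|\psi_1|^2+z\int\chi|\psi_2|^2=0.
$$

The two integrals cannot both vanish, since $\psi$ would then vanish where a pause meets a burst. Hence $z$ is real and $z\le0$.

For any $z$, let $\zeta^{\pm1}$ be the eigenvalues of the normalized matrix, with $|\zeta|\ge1$. Then $2\Delta_W-2\cos\vartheta=\zeta(1-e^{i\vartheta}/\zeta)(1-e^{-i\vartheta}/\zeta)$, so

$$
\gamma_W(z)=\frac1\pi\int_0^\pi\ln|2\Delta_W(z)-2\cos\vartheta|\,d\vartheta.
$$

Take $\nu_W$ to be the average over $\vartheta$ of the counting measure of the zeros of $\Delta_W-\cos\vartheta$. A given point is a zero for at most one $\vartheta\in[0,\pi]$, so there are no atoms. $\square$

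A *periodic burst train* has a cycle $B=(D,\sigma)$ with $n=1$. For this cycle,

$$
\Delta_B(z)=\cosh\frac{D-\sigma}2+2z\sinh\frac D2\sinh\frac\sigma2, \tag{7}
$$

and differentiating $\gamma_B=\operatorname{arccosh}\Delta_B$ gives

$$
m_B=\frac2{\coth(D/2)+\coth(\sigma/2)},\qquad v_B=m_B-m_B^2\coth\frac{D+\sigma}2. \tag{8}
$$

The zero set of $\gamma_B$ is a single interval $E=[e_-,e_+]\subset(-\infty,0]$, and $e_+=0$ exactly when $D=\sigma$.

The next lemma is the main step. To treat all measures of variability together, set $Q_\theta(W)=\lambda_W(\theta)$ for $\theta\ne0$ and $Q_0(W)=v_W$.

**Lemma 3.** *Fix $B=(D,\sigma)$. For each real $\theta$ there are constants $\mu_\theta\in\mathbb R$ and $\alpha_\theta,\beta_\theta\ge0$ such that every cycle $W$ satisfies*

$$
J_\theta(W):=Q_\theta(W)-\mu_\theta m_W+\alpha_\theta t_W+\beta_\theta h_W\ge0, \tag{9}
$$

*with equality exactly when $W$ is a repetition of $B$. Moreover, $J_0(W)\le C_\theta J_\theta(W)$ for a constant $C_\theta$ independent of $W$.*

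*Proof.* We express $J_\theta$ as a sum of nonnegative terms.

*Step 1: an auxiliary function.* Put $z=e^\theta$. Let $R(y)=\sqrt{(y-e_-)(y-e_+)}$ be the branch that is analytic off $E$ with $R(y)\sim y$ at infinity. It is negative to the left of $E$, positive to the right, and equals $i|R|$ on the upper side of $E$. Define

$$
\varphi(y)=\frac{(y-y_\theta)R(y)}{y(y-1)^2(y-z)},
$$

where $y_\theta$ is chosen so that

$$
\int_{-\infty}^{e_-}\varphi(y)\,dy=0. \tag{10}
$$

The denominator is positive for $y<0$, and $\varphi=O(y^{-2})$ at infinity. So Eq. (10) defines $y_\theta$ as the mean of a probability density on $(-\infty,e_-)$. In particular, $y_\theta<e_-$.

Let $\mathcal Lf$ be the sum of the residues of $\varphi f$ at the poles of $\varphi$. It has the form

$$
\mathcal Lf=c_0f(0)+c_1f(1)+c_2f'(1)+c_3f(z)
$$

with real coefficients, except that $f''(1)$ replaces $f(z)$ when $z=1$. We use this formula to apply $\mathcal L$ to functions of a real variable. The coefficient $c_3$ is

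$$
\frac{(z-y_\theta)R(z)}{z(z-1)^2}\quad(z\ne1),\qquad \frac{(1-y_\theta)R(1)}2\quad(z=1),
$$

so $c_3>0$. Also $c_0=y_\theta R(0)/z$, which is negative if $D\ne\sigma$. If $D=\sigma$, then $c_0=0$, and $\varphi$ has an integrable singularity at 0 in place of a pole.

*Step 2: two positive weights.* Put $\omega(w)=\pi^{-1}\operatorname{Im}\varphi(w+i0)$. This is positive in the interior of $E$, because $y_\theta<e_-$. Cauchy's formula gives

$$
\varphi(y)=\mathcal L_w\Big[\frac1{y-w}\Big]-\int_E\frac{\omega(w)}{y-w}\,dw, \tag{11}
$$

where $\mathcal L_w$ acts on the variable $w$. Since $\varphi=O(y^{-2})$, we have $\mathcal L1=\int_E\omega$. For $y<0$, define the continuous function

$$
G(y)=\mathcal L_w\big[\ln|w-y|\big]-\int_E\omega(w)\ln|w-y|\,dw.
$$

It tends to 0 at $-\infty$. Integrating Eq. (11) in the upper half-plane and taking real parts on the axis shows that

$$
G(y)=\int_{-\infty}^y\operatorname{Re}\varphi(w+i0)\,dw.
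$$

This integrand is positive on $(-\infty,y_\theta)$, negative on $(y_\theta,e_-)$, zero on $E$, and positive on $(e_+,0)$. By Eq. (10), $G=0$ on $E$ and $G>0$ on $(-\infty,0)\setminus E$.

*Step 3: the inequality.* Apply $\mathcal L$ to Eq. (6) and subtract the integral of Eq. (6) against $\omega$. The constant $\ln c_W$ cancels, leaving

$$
\mathcal L\gamma_W=\int_E\gamma_W\,\omega+\int G\,d\nu_W. \tag{12}
$$

Let $\varsigma=\operatorname{sign}(\sigma-D)$ and define $J_\theta$ by

$$
c_3J_\theta(W)=\int_E\gamma_W\,\omega+\int G\,d\nu_W+\frac{|c_0|}2\Big(|h_W-t_W|-\varsigma(h_W-t_W)\Big). \tag{13}
$$

All three terms are nonnegative. By Eqs. (5) and (12), the right side is $\mathcal L\gamma_W$ with $\gamma_W(0)$ replaced by $\varsigma(h_W-t_W)/2$. Since $\gamma_W'(1)=m_W$ and $\gamma_W''(1)=v_W-m_W$, it follows that $J_\theta$ has the form in Eq. (9).

For cycles with $n=1$, both $Q_\theta$ and $m_W$ are bounded. Letting the pause or the burst grow therefore shows that $\alpha_\theta\ge0$ and $\beta_\theta\ge0$.

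*Step 4: equality.* All terms in Eq. (13) vanish for repetitions of $B$. Conversely, suppose that they vanish for $W$. Then $\gamma_W=0$ on $E$ and $\nu_W$ is carried by $E$. The function $\gamma_W-n\gamma_B$ is continuous, zero on $E$, and harmonic elsewhere on the Riemann sphere. By the maximum principle it is zero.

Evaluating at 1, 0 and infinity gives

$$
t_W+h_W=n(D+\sigma),\qquad |h_W-t_W|=n|\sigma-D|,\qquad c_W=c_B^n.
$$

When $D\ne\sigma$, the last term of Eq. (13) fixes the sign of $h_W-t_W$. So in all cases $t_W=nD$ and $h_W=n\sigma$. Because $\ln\sinh$ is strictly concave, $c_W=c_B^n$ now forces $d_j=D$ and $\sigma_j=\sigma$ for every $j$.

*Step 5: comparison.* Indicate the dependence of $\varphi$, $\omega$ and $G$ on $\theta$ by a subscript. The ratio

$$
\frac{\varphi_0(y)}{\varphi_\theta(y)}=\frac{(y-y_0)(y-z)}{(y-y_\theta)(y-1)}
$$

is bounded on $[e_-,0]$ and tends to 1 at $-\infty$. Thus $\omega_0/\omega_\theta$ is bounded. The ratio $G_0/G_\theta$ is continuous on $(-\infty,e_-)$ and on $(e_+,0)$, if the latter is nonempty. Both functions tend to 0 at $-\infty$ and $e_\pm$, and to $+\infty$ at 0 when $e_+<0$. By l'Hôpital's rule their ratio has finite limits at these endpoints, so it is bounded too. Finally, $c_0$ vanishes for every $\theta$ or for none. Comparing Eq. (13) term by term gives $J_0\le C_\theta J_\theta$. $\square$

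### 2.5 Model analysis with stationary presynaptic inputs

Now let $I$ be admissible. For a bounded function $f$ of $(a,b,\chi)$, write $\overline f=\langle\int_0^{\ell(1)}f\,d\ell\rangle$ for its mean integral per unit time. In particular, $\overline{1-\chi}=1$ and $\overline\chi=s$.

**Lemma 4.** *Exactly one periodic burst train has the same drive and utilization as $I$. Its period $D$ and strength $\sigma$ solve*

$$
\frac D2\Big(\coth\frac D2+\coth\frac{sD}2\Big)=\frac1u,\qquad \sigma=sD. \tag{14}
$$

*Proof.* By Eq. (8), these are the matching conditions. The left side of the first equation increases strictly with $D$, from $1+1/s$ to infinity. So it suffices to prove $1/u>1+1/s$.

By stationarity, $a'$ and $(a^2)'$ have mean zero. With Eq. (2), this gives

$$
u=\overline{\chi(1-a)}=\overline{(1-\chi)a},\qquad u=\overline{(1-\chi)a^2}+\overline{\chi(1-a)^2}.
$$

The Cauchy–Schwarz inequality yields $u\ge u^2+u^2/s$. The inequality is strict because $a$ is not constant on a pause. $\square$

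We call this the *matched* burst train. A uniformly random phase makes it an admissible input.

Let $W_L$ be the cycle formed by the input in $(0,L]$ followed by one extra burst of strength 1. The extra burst ensures that $W_L$ is defined even if the window has no spikes. Define

$$
K_\theta(L)=\big\langle\ln\langle e^{\theta N(L)}\mid I\rangle\big\rangle\quad(\theta\ne0),\qquad K_0(L)=\big\langle\operatorname{var}(N(L)\mid I)\big\rangle.
$$

**Lemma 5.** *Fix any $B$ and $\theta$ in Lemma 3, and put $q_\theta=\mu_\theta u-\alpha_\theta-\beta_\theta s$. Then*

$$
K_\theta(L)=Lq_\theta+\langle J_\theta(W_L)\rangle+O(1) \tag{15}
$$

*as $L\to\infty$, and $K_\theta(T)\ge Tq_\theta$ for every $T>0$.*

*Proof.* By Eq. (1), the functions $a,b$ for $I$ and for $W_L$ differ inside the window by at most $e^{-\delta}$, where $\delta$ is the distance to its nearer end. So Eq. (4) gives

$$
m_{W_L}=\langle N(L)\mid I\rangle+O(1),\qquad v_{W_L}=\operatorname{var}(N(L)\mid I)+O(1).
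$$

Let $N^\circ$ be the count in one period of $W_L$, starting empty. It can be coupled to $N(L)$ so that they differ by at most 1. The count over $n$ periods lies between a sum of $n$ independent copies of $N^\circ$ and that sum plus $n$. Hence

$$
\big|\lambda_{W_L}(\theta)-\ln\langle e^{\theta N(L)}\mid I\rangle\big|\le2|\theta|.
$$

These estimates are uniform in $I$. Since $t_{W_L}=L$ and $h_{W_L}=H(L)+1$, taking expectations proves Eq. (15).

Lemma 1, Eq. (3) and stationarity show that $K_\theta$ is subadditive. Therefore

$$
nK_\theta(T)\ge K_\theta(nT)\ge nTq_\theta-O(1).
$$

Divide by $n$ and let $n\to\infty$. $\square$

**Lemma 6.** *If $\liminf_{L\to\infty}\langle J_0(W_L)\rangle/L=0$, then $I$ is almost surely a translate of the periodic burst train $B$.*

*Proof.* Put $\eta=f_2-\mu_0f_1+\alpha_0(1-\chi)+\beta_0\chi$. This function is symmetric in $a,b$, and its integral over one period of a cycle $W$ is $J_0(W)$. As in Lemma 5, $\langle J_0(W_L)\rangle=L\overline\eta+O(1)$. Thus $\overline\eta=0$.

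We cut the input at the zeros of $a-b$. By Eq. (2),

$$
(a-b)'=2\chi-a-b,\qquad (a+b)'=b-a.
$$

So $a-b$ strictly decreases on pauses and strictly increases on bursts, and its zeros are locally finite. On the shift-invariant event that $a>b$ everywhere, the bounded stationary process $(a+b)(\ell(t))$ would be strictly decreasing. That event has probability zero, as does the event that $a<b$ everywhere. Zeros therefore exist almost surely, and by stationarity they are unbounded in both directions.

Call the interval between consecutive zeros an *arc*, and call the integral of $\eta$ over it its *cost*. Every arc contains part of a pause and part of a burst. Reflect $\chi$ repeatedly about the ends of an arc to obtain a cycle $\widetilde W$ of twice its length. Extend $a$ and $b$ by reflection, exchanging them each time. The extensions are continuous because $a=b$ at the ends, and they solve Eq. (2). They are therefore the functions $a,b$ for $\widetilde W$. By the symmetry of $\eta$, the cost of the arc is $J_0(\widetilde W)/2\ge0$.

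Let $Z(L)$ be the total cost of arcs that begin in $(0,\ell(L)]$. Let $Y(t)$ be the integral of $\eta$ from $\ell(t)$ to the next zero. Then

$$
Z(L)=\int_0^{\ell(L)}\eta\,d\ell+Y(L)-Y(0).
$$

Since $Y$ is stationary and finite, $Y(L)/L\to0$ in probability. The ergodic theorem, applied to the nonnegative increments of $Z$ and to the integral, gives $\langle Z(1)\rangle=\overline\eta=0$. Almost surely, every arc has cost zero.

By Lemma 3, every reflected cycle is then a repetition of $B$. The centers of symmetry of this pattern are the midpoints of its pauses and bursts, and $a=b$ at each of them. So every arc consists of half a pause, of length $D/2$, and half a burst, of length $\sigma/2$, in one order or the other.

The value of $a$ differs at the two kinds of midpoint, because $a+b$ is strictly monotone along an arc. Since $a$ is continuous, neighboring arcs join half pause to half pause and half burst to half burst. Every pause therefore has length $D$, and every burst has strength $\sigma$. $\square$

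### 2.6 Parameters used in numerical examples

The examples use the values in [5]: $\tau_u=700$ ms, $p_r=0.5$ and $M=5$. They are evaluations of closed formulas and play no part in the proofs.

## 3 Results

We first give the lower bounds and identify the inputs that attain them. We then describe the trade-off between release rate and precision at a fixed firing rate. Finally, we remove the constraint on the firing rate. All statements concern the model of Sect. 2.1 with any number $M$ of contacts.

### 3.1 The matched burst train bounds the variability produced by every admissible input

**Theorem 1.** *Let an admissible input have drive $s$ and utilization $u$, and let $D,\sigma$ solve Eq. (14). For every window $T>0$ and every real $\theta$,*

$$
F_x(T)\ge F_*:=1-uD\coth\frac{D+\sigma}2 \tag{16}
$$

*and*

$$
\frac{\ln\langle e^{\theta N_x(T)}\rangle}{MT}\ge\Lambda_*(\theta):=\frac1D\left[\operatorname{arccosh}\Big(\cosh\frac{D-\sigma}2+2e^\theta\sinh\frac D2\sinh\frac\sigma2\Big)-\frac{D+\sigma}2\right]. \tag{17}
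$$

*For the matched burst train, both inequalities become equalities as $T\to\infty$.*

*Proof.* Apply Lemma 5 with the matched cycle $B$. Since $m_B=uD$, $\sigma=sD$ and $J_\theta(B)=0$, we have $q_\theta=Q_\theta(B)/D$. By Eqs. (7) and (8), this is $\Lambda_*(\theta)$ for $\theta\ne0$ and $uF_*$ for $\theta=0$.

Given $I$, the contacts are independent and identically distributed. The law of total variance and Jensen's inequality give

$$
\operatorname{var}N_x(T)\ge MK_0(T),\qquad \ln\langle e^{\theta N_x(T)}\rangle\ge MK_\theta(T)\quad(\theta\ne0). \tag{18}
$$

Both bounds now follow from Lemma 5. At $\theta=0$, both sides of Eq. (17) are zero.

For the burst train, the conditional mean, variance and cumulant generating function of $N(T)$ are $uT$, $uF_*T$ and $\Lambda_*(\theta)T$, up to errors bounded uniformly in $T$ and in the phase. This proves the last statement. $\square$

The same floor applies to the postsynaptic conductance, whatever its kernel. Let $x(t)$ be the sum of delta functions at the release times of all contacts.

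**Corollary 1.** *For every admissible input and every bounded integrable kernel $g$,*

$$
\operatorname{var}\int g(t)x(t)\,dt\ge F_*\,r_x\int g(t)^2dt.
$$

*Proof.* Let $X_i$ indicate release by one contact at burst $i$, and put $\kappa_i=\sum_j\operatorname{cov}(X_i,X_j\mid I)$. By Eq. (3), the terms with $j\ne i$ are nonpositive, and the absolute values of all terms sum to at most $3\sigma_i$. Using $2g(t_i)g(t_j)\le g(t_i)^2+g(t_j)^2$ gives

$$
\operatorname{var}\Big(\sum_ig(t_i)X_i\Bigm|I\Big)\ge\sum_ig(t_i)^2\kappa_i.
$$

By stationarity the right side has mean $\bar\kappa\int g^2$, where $\bar\kappa$ is the mean sum of the $\kappa_i$ per unit time. Their sum over $(0,L]$ differs from $\operatorname{var}(N(L)\mid I)$ by at most 2. Hence $\bar\kappa=\lim K_0(L)/L\ge uF_*$. Sum over contacts and use the law of total variance. $\square$

Periodic bursts also make large counting errors as rare as possible on the exponential scale. Put $\Gamma(\xi)=\sup_\theta(\theta\xi-\Lambda_*(\theta))$.

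**Corollary 2.** *For every ergodic admissible input and $u<\xi<1/D$,*

$$
\liminf_{T\to\infty}\frac1T\ln\Pr(N_x(T)>M\xi T)\ge-M\Gamma(\xi).
$$

*For $0<\xi<u$, the same bound holds for the event $N_x(T)<M\xi T$. The matched burst train attains both bounds.*

*Proof.* By Lemma 1 and the subadditive ergodic theorem, $T^{-1}\ln\langle e^{\theta N(T)}\mid I\rangle$ converges almost surely to a nonrandom limit $\Lambda(\theta)$. By convexity this holds for all $\theta$ simultaneously. Lemma 5 and its proof show that $\Lambda\ge\Lambda_*$ and $\Lambda=\lim\lambda_{W_T}/T$.

Differentiating Eq. (6) gives $0\le\lambda_W''\le\lambda_W'\le e^{|\theta|}m_W$. Also $m_W\le t_W$, since each release uses a pause mark. So $\Lambda$ is finite and differentiable everywhere.

Under these conditions the Gärtner–Ellis theorem [10, Theorem 2.3.6] gives a large deviation principle whose rate is the Legendre transform of the limit. Conditionally on $I$, the rate for $N_x(T)/(MT)$ is thus $M\sup_\theta(\theta\xi-\Lambda(\theta))\le M\Gamma(\xi)$. Since $\Gamma$ is continuous on $(0,1/D)$, the stated bounds hold conditionally for almost every input. They therefore hold after averaging. For the burst train, apply the same theorem to the unconditional limit $\Lambda_*$. $\square$

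### 3.2 Only periodic bursts attain the bounds

**Theorem 2.** *Suppose that an admissible input satisfies*

$$
\liminf_{T\to\infty}F_x(T)=F_*,\qquad\text{or}\qquad \liminf_{T\to\infty}\frac{\ln\langle e^{\theta N_x(T)}\rangle}{MT}=\Lambda_*(\theta)\ \text{ for one }\theta\ne0.
$$

*Then it is the matched burst train with a uniformly distributed phase.*

*Proof.* By Eqs. (15) and (18), $\liminf\langle J_\theta(W_L)\rangle/L=0$ for the matched cycle, with $\theta=0$ in the first case. The comparison in Lemma 3 gives the same conclusion for $J_0$. Lemma 6 identifies the input up to a translation, and stationarity makes the phase uniform. $\square$

In the standard model, a burst of $k$ spikes has strength $k\ln(1/(1-p_r))$. Theorems 1 and 2 therefore have the following meaning. *For every $p_r\in(0,1)$, every integer $k\ge1$ and every period, the periodic train of $k$-spike bursts is the unique minimizer of long-window variability among admissible inputs with its firing rate and release rate.* This holds for the Fano factor and for each exponential moment separately.

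Every pair $(s,u)$ with $0<u<s/(1+s)$ arises from such a train for a suitable $p_r$. Thus Eqs. (16) and (17), as functions of $s$ and $u$, cannot be improved at any point. Bursts of finite duration approach the bounds as their duration becomes small compared with $\tau_u$, because $A_W$ is continuous in the pause lengths.

### 3.3 Larger bursts trade release rate for precision

Fix $p_r$ and $r_{\rm in}$ in the standard model. The matched train has $k=r_{\rm in}D$ spikes per burst, where $k$ need not be an integer. By Eq. (14), $u$ decreases strictly with $k$. So does $F_*$: by Lemma 3, any other burst train with the same drive and utilization $u'>u$ has Fano factor greater than

$$
\mu_0-\frac{\alpha_0+\beta_0s}{u'}\ge\mu_0-\frac{\alpha_0+\beta_0s}{u}=F_*.
$$

Evenly spaced spikes lie at one end of this trade-off, because $k\ge1$ for every admissible input. This follows from a familiar type of convexity argument (compare [11]). Let $\rho_j$ be the conditional probability of being docked just before spike $j$. Then $\ln a$ falls at unit rate during pauses and rises across spike $j$ by

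$$
\Psi(\rho_j)=\ln\frac{1-(1-p_r)\rho_j}{1-\rho_j}.
$$

The ergodic argument in Lemma 6 shows that these increments have mean sum 1 per unit time. The function $\Psi$ is increasing and convex, so Jensen's inequality gives $\Psi(u/(p_rr_{\rm in}))\le1/r_{\rm in}$. Equality holds for evenly spaced spikes, which therefore maximize the release rate.

**Table 1.** Release rate and long-window Fano factor at $r_{\rm in}=10$ Hz. The Poisson value of $F_x$ is from the formula in [5].

| Input | $r_x$ (vesicles/s) | $F_x$ | Bound $F_*$ |
|---|---|---|---|
| Evenly spaced spikes | 5.87 | 0.703 | 0.703 |
| Bursts of 2 | 5.74 | 0.664 | 0.664 |
| Poisson | 5.56 | 0.682 | 0.615 |
| Bursts of 4 | 5.29 | 0.546 | 0.546 |
| Bursts of 8 | 4.25 | 0.319 | 0.319 |

When $k$ is not an integer, Theorem 2 shows that the standard model does not attain the bound, and we have not determined the exact infimum. An upper estimate comes from alternating long runs of the two neighboring burst sizes. By Eq. (4), these inputs approach every point of the chord between the two trains in the $(u,uF_x)$ plane. For the parameters of Table 1 and $k=1.5$, the lower bound is 0.686 and the chord gives 0.687.

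### 3.4 No admissible input removes the Poisson-like variability of a nearly saturated synapse

**Theorem 3.** *For $0<u<1$, let $F_0(u)\in(0,1)$ be the solution of*

$$
\frac{1-F_0}{\ln(1/F_0)}=u.
$$

*Every admissible input with utilization $u$ satisfies*

$$
F_x(T)\ge F_0(u)\ge2u-1\qquad\text{for all }T>0. \tag{19}
$$

*In the standard model, for every $p_r\in(0,1)$ and $M$, the number $F_0(u)$ is the infimum of the long-window Fano factor over these inputs.*

*Proof.* For each $\sigma>0$, Eq. (8) gives a unique $D$ such that $B=(D,\sigma)$ has utilization $u$. As $\sigma\to\infty$, this period converges to the solution $D_\infty$ of $1-e^{-D_\infty}=uD_\infty$. For large $\sigma$ we therefore have $\sigma/D\ge s$. Since $\beta_0\ge0$, Lemma 5 and Eq. (18) give

$$
uF_x(T)\ge\mu_0u-\alpha_0-\beta_0\frac\sigma D=\frac{v_B}D.
$$

By Eq. (8), the right side tends to $u(1-uD_\infty)=ue^{-D_\infty}=uF_0(u)$. This proves the first inequality. The second holds because the logarithmic mean of 1 and $F_0$ is at most their arithmetic mean.

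Taking $\sigma=k\ln(1/(1-p_r))$ with integer $k\to\infty$ gives inputs in the standard model that approach the bound. $\square$

For example, release at 50%, 80% and 90% of the maximal rate $M/\tau_u$ gives floors of about 0.20, 0.63 and 0.81.

For Poisson input, put $\epsilon=1/(p_rr_{\rm in}\tau_u)$. Then $u=1/(1+\epsilon)$, and Reich and Rosenbaum [5] found $F_x=1-2\epsilon+O(\epsilon^2)$. Since $2u-1=1-2\epsilon+O(\epsilon^2)$, no admissible input with the same release rate improves on Poisson input even at first order in $\epsilon$.

## 4 Discussion

The Poisson-like responses found in [5] reflect a limit of the synapse model that no admissible input can evade. Near saturation, a Fano factor much below 1 is impossible at every window size. Away from saturation, variability can be reduced substantially, and the optimal patterns are periodic bursts. This gives a precise form to the proposal of Lisman [4] and shows that the benefit of bursts does not require facilitation.

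Earlier analyses of this model treat Poisson, rate-modulated or renewal inputs [2, 3, 5–7]. Natschläger and Maass [12] computed spike trains that maximize the response of a deterministic synapse model, which has no release variability. Malkin, O'Donnell and Houghton [13] optimize precision over quantal parameters under an energy budget. Our results concern the variability of the stochastic model, optimized over the entire law of the input.

A related problem arises for single-electron pumps. There, noise has been optimized within parametrized families of protocols [14] and by numerical optimal control [15]. Uncertainty relations give general bounds for driven Markov processes [16, 17], but we know of none that identifies the optimum found here. Lemma 3 applies directly to a one-way two-state pump with piecewise continuous periodic rates. By the Lie product formula, its propagator is a limit of matrices $A_W$, with $t_W$ and $h_W$ the integrated loading and unloading rates. Strict periodic alternation of loading and unloading therefore minimizes long-run noise among all such protocols with the same mean rates and mean current.

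Several tools in the proof come from other fields. Negative real zeros of counting generating functions are known for noninteracting fermions [18]. Equation (12) is a sum rule, related to those for Jacobi matrices [19, 20], and Step 4 of Lemma 3 is a version of the Borg–Hochstadt theorem [21]. The use of an auxiliary function with prescribed signs follows the linear programming method for universal optimality [8]. Reflection arguments for periodicity appear in one-dimensional variational problems [22]. The contribution here is the auxiliary function of Lemma 3, which turns these tools into sharp bounds at prescribed firing and release rates.

Our assumptions limit the conclusions in three ways. First, the input must be independent of the synapse's own noise, so feedback from its releases to the presynaptic neuron is not covered. Second, each contact has one docking site, and the proof uses the resulting $2\times2$ matrices. Third, recovery times are exponential. Some assumption of this last kind is necessary: with a fixed recovery time, large bursts spaced slightly more than $\tau_u$ apart give both $u$ near 1 and $F_x$ near 0. Equation (19) needs no model of the spike train, so a recording that violated it under stationary, externally imposed stimulation would be evidence against the synapse model itself.

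## References

1. D. Vere-Jones. Simple stochastic models for the release of quanta of transmitter from a nerve terminal. *Aust. J. Stat.* 8:53–63, 1966.
2. J. de la Rocha and N. Parga. Short-term synaptic depression causes a non-monotonic response to correlated stimuli. *J. Neurosci.* 25:8416–8431, 2005.
3. R. Rosenbaum, J. Rubin and B. Doiron. Short term synaptic depression imposes a frequency dependent filter on synaptic information transfer. *PLoS Comput. Biol.* 8:e1002557, 2012.
4. J. E. Lisman. Bursts as a unit of neural information: making unreliable synapses reliable. *Trends Neurosci.* 20:38–43, 1997.
5. S. Reich and R. Rosenbaum. The impact of short term synaptic depression and stochastic vesicle dynamics on neuronal variability. *J. Comput. Neurosci.* 35:39–53, 2013. arXiv:1210.6989.
6. A. D. Bird and M. J. E. Richardson. Transmission of temporally correlated spike trains through synapses with short-term depression. *PLoS Comput. Biol.* 14:e1006232, 2018.
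7. K. Rijal et al. Exact distribution of the quantal content in synaptic transmission. *Phys. Rev. Lett.* 132:228401, 2024.
8. H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20:99–148, 2007.
9. D. J. Thouless. A relation between the density of states and range of localization for one dimensional random systems. *J. Phys. C* 5:77–81, 1972.
10. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
11. B. Hajek. Extremal splittings of point processes. *Math. Oper. Res.* 10:543–556, 1985.
12. T. Natschläger and W. Maass. Computing the optimally fitted spike train for a synapse. *Neural Comput.* 13:2477–2494, 2001.
13. J. Malkin, C. O'Donnell and C. Houghton. Energy budgets govern synaptic precision and its regulation during plasticity. arXiv:2602.15787, 2026.
14. E. Potanina, K. Brandner and C. Flindt. Optimization of quantized charge pumping using full counting statistics. *Phys. Rev. B* 99:035437, 2019.
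15. F. Impens, F. M. D'Angelis, D. Guéry-Odelin, F. A. Pinheiro and C. Lewenkopf. Optimal control over the full counting statistics in a non-adiabatic pump. arXiv:2503.14614, 2025.
16. A. C. Barato, R. Chetrite, A. Faggionato and D. Gabrielli. Bounds on current fluctuations in periodically driven systems. *New J. Phys.* 20:103023, 2018.
17. T. Koyuk and U. Seifert. Thermodynamic uncertainty relation for time-dependent driving. *Phys. Rev. Lett.* 125:260604, 2020.
18. A. G. Abanov and D. A. Ivanov. Allowed charge transfers between coherent conductors driven by a time-dependent scatterer. *Phys. Rev. Lett.* 100:086602, 2008.
19. R. Killip and B. Simon. Sum rules for Jacobi matrices and their applications to spectral theory. *Ann. of Math.* 158:253–321, 2003.
20. E. Korotyaev and I. V. Krasovsky. Spectral estimates for periodic Jacobi matrices. *Commun. Math. Phys.* 234:517–532, 2003.
21. H. Hochstadt. On the theory of Hill's matrices and related inverse spectral problems. *Linear Algebra Appl.* 11:41–52, 1975.
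22. S. Müller. Singular perturbations as a selection criterion for periodic minimizing sequences. *Calc. Var. Partial Differential Equations* 1:169–204, 1993.
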